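\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4}

\newcommand{\ii}{{\rm i}}
\newcommand{\Tr}{\mathop{\rm Tr}}
\newcommand{\RE}{\mathop{\rm Re}}

\begin{document}

\title{The fidelity amplitude of large GOE and GUE matrices and a gas of three charges}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
St\"ockmann and Sch\"afer used supersymmetry to obtain the averaged fidelity amplitude
of the Gaussian unitary and orthogonal ensembles. We prove both formulas, for all
scaled times and perturbation strengths, in the limit of large matrices and for initial
states from the band centre. At other energies inside the band they hold after a
rescaling. The only input from random matrix theory is the convergence of the
unperturbed level statistics, together with its form factor. Integration by parts shows
that the $N$ levels may be replaced by a neutral gas of two charges in the unitary case
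and three in the orthogonal case, for which the problem can be solved by hand. No
anticommuting variables, saddle points or Jack polynomials are needed.
\end{abstract}

\maketitle

Fidelity measures how well a quantum state is restored when it is propagated forward
with one Hamiltonian and backward with a slightly different one \cite{per84}. For random
matrices, Gorin, Prosen and Seligman \cite{gor04} expressed the averaged fidelity
amplitude in terms of the spectral form factor, to lowest order in the perturbation.
St\"ockmann and Sch\"afer \cite{sto05,sto04} then gave formulas for arbitrary
perturbation strength, for the Gaussian unitary ensemble (GUE) and the Gaussian
orthogonal ensemble (GOE). These revealed a partial recovery of the amplitude at the
Heisenberg time.

The formulas are short, but their derivation is not. For the GOE it rests on the
parametrization of a saddle point manifold of $8\times8$ supermatrices by Verbaarschot,
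Weidenm\"uller and Zirnbauer \cite{ver85}. Kohler et al.\ \cite{koh08} found a second
route by showing that the amplitude is a derivative of the parametric form factor. That
quantity has in turn to be taken from a supersymmetry calculation \cite{sim93}, or from
the theory of Jack polynomials \cite{ha94}. The latter applies to the circular ensembles
and must be supplemented by a universality argument.

We show that the ordinary form factor, which gives the lowest order, already fixes all
the others. Each order is an average over the unperturbed levels. Integration by parts
yields linear relations between such averages, the loop equations, and these have only
one solution with a given form factor on the observables we need. Any system obeying the
same relations may therefore be used for the calculation, and there is one with just two
or three particles.

Several ingredients are borrowed. Moment bounds were obtained from loop equations in
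Ref.~\cite{bou22}. Ratios of characteristic polynomials were used to turn loop equations
into differential equations by Desrosiers and Liu \cite{des15} and by Bourgade and Huang
\cite{bou26}, who characterized the static level statistics in this way. It is known that
charges of two signs obey the same algebraic relations as ordinary levels
\cite{ser05,des10}. Our contour integrals are of the type introduced by Dotsenko and
Fateev \cite{dot84}, and the eigenfunctions (\ref{psi}) are akin to the supermatrix
Bessel functions of Guhr and Kohler \cite{guh02}. Whatever we need from these works is
derived below.

Let $H_0$ and $H_1$ be independent $N\times N$ matrices, real symmetric ($\beta=1$) or
Hermitian ($\beta=2$), with density proportional to $\exp(-\beta\pi^2\Tr H^2/4N)$. As in
Ref.~\cite{sto05} we put
\begin{equation}
 H_\phi=H_0\cos\phi+H_1\sin\phi\,,\qquad \epsilon=4N\phi^2\,,
\end{equation}
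and keep $\epsilon\ge0$ and the time $\tau>0$ fixed as $N\to\infty$. The initial state
runs over the eigenstates of $H_0$ near an energy $\bar E$, with a weight $\chi\ge0$ that
is continuous, compactly supported and of unit integral. We allow any sequence $\bar E$
with $\xi_N=\pi\bar E/2N\to\xi\in(-1,1)$. The mean density of states there is
$\rho=\sqrt{1-\xi^2}$. We shall prove that
\begin{equation}\label{main}
 \lim_{N\to\infty}\left\langle\Tr\left[e^{2\pi\ii H_\phi\tau}e^{-2\pi\ii H_0\tau}
 \chi(H_0-\bar E)\right]\right\rangle=\rho\,f_{\rho^2\epsilon}(\tau/\rho)\,,
\end{equation}
where $f_\epsilon(\tau)$ is given by equation (\ref{fgue}) for the GUE and by equation
(\ref{fgoe}) for the GOE. At the band centre, where $\rho=1$, this is the result of
Refs.~\cite{sto05,sto04}. Wider windows and the trace over the whole band are treated at
the end.

Put $X_\phi=2\pi\rho(H_\phi-\bar E)$, and let $x_j$ be the eigenvalues of $X_0$. We take
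two facts about these unperturbed levels from the literature. First, they converge in
law, in the vague topology, to a stationary point process of density $1/2\pi$ which does
not depend on the sequence $\bar E$ (Theorem 1 of Ref.~\cite{val09}). Second
\cite{meh91}, if $h(x)=\int\hat h(\tau)e^{\ii\tau x}d\tau$ is continuous with compact
support, the variance of $\sum_jh(x_j)$ in this process is
$\int|\hat h(\tau)|^2K(|\tau|)\,d\tau$, with the form factor
\begin{equation}\label{K}
 K_{\rm GUE}(\tau)=\min(\tau,1)\,,\qquad
 K_{\rm GOE}(\tau)=2\min(\tau,1)-\tau\ln\frac{2\tau+1}{\max(1,2\tau-1)}\,.
\end{equation}

We begin with the loop equations. Write $r_j=-\ii x_j$ and
$\partial_j=\partial/\partial r_j$, and for $\RE p,\RE q>0$ let
\begin{equation}\label{g}
 g(p)=\frac{\ii\xi}{2\rho}+\sum_j\frac1{p+r_j}\,,\qquad
 \Gamma(p,q)=\frac{g(q)-g(p)}{p-q}=\sum_j\frac1{(p+r_j)(q+r_j)}\,.
\end{equation}
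By an observable we mean a formal polynomial in the values of $g$ and its derivatives at
points $p>0$. The joint density $P$ of the levels satisfies
\[
 \partial_j\ln P=\sum_{k\ne j}\frac{\beta}{r_j-r_k}-\frac{\ii\beta\xi_N}{2\rho}
 +\frac{\beta r_j}{8N\rho^2}\,.
\]
Symmetrizing the double sum, we find for any smooth function $O$ of the levels
\begin{align}
 -\frac1P\sum_j\partial_j\frac{PO}{q+r_j}&=T_qO+\eta(q)O\,,\label{ibp}\\
 T_qO&=\left[\tfrac\beta2\left(g(q)^2-\tfrac14\right)+\left(\tfrac\beta2-1\right)g'(q)\right]O
 -\sum_j\frac{\partial_jO}{q+r_j}\,.\label{T}
\end{align}
The remainder is
$\eta(q)=\beta[\ii(\xi_N-\xi)/2\rho+q/8N\rho^2]\,[g(q)-\ii\xi/2\rho]$, and its first
bracket tends to zero. The last sum in (\ref{T}) is a derivation which sends $g(p)$ to
$\partial_p\Gamma(p,q)$. Thus $T_q$ acts on observables by a rule independent of $N$. If
$O$ and its gradient are bounded, the left side of (\ref{ibp}) has average zero.

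This identity also controls the limit $N\to\infty$. For $p>0$ and $k\ge1$ we have
$\sum_j|p+r_j|^{-k-1}\le p^{-k}\RE g(p)$. Taking $q=p$ and $O=U^{k-1}\bar U^k$ with
$U=g(p)^2-\frac14$, we therefore get
\[
 \langle|U|^{2k}\rangle\le C_k\left[p^{-1}+p^{-2}+o(1)\right]
 \left\langle(1+|U|)^{2k-1/2}\right\rangle .
\]
Hence all moments of $g(p)$ and its derivatives are bounded in $N$. This extends locally
uniformly to $\RE p>0$, since $|g(p)-g(1)|\le C\RE g(1)$. Moreover $\RE g>0$ gives
$|g-\frac12|\le2|U|$, so all moments of $g(p)-\frac12$ and its derivatives vanish if first
$N\to\infty$ and then $p\to+\infty$.

Thus $g(p)-\frac12$ is close to $g(p)-g(p_*)$ for large $p_*$. This difference is a sum of
terms of order $x_j^{-2}$, whose tail is controlled by
\begin{equation}\label{tail}
 \sum_{|x_j|>x_*}x_j^{-2}\le2\RE g(x_*)/x_*\,.
\end{equation}
So $g(p)-\frac12$ and its derivatives are approximated in every moment by sums
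$\sum_jh(x_j)$ with compactly supported $h$. Their joint moments, complex conjugates
included, therefore have limits independent of the sequence $\bar E$. By Vitali's theorem
the limits may be differentiated with respect to the points $p$.

Now shift all points of an observable $O$ by the same amount $z$. The limit of the average
is analytic in $z$. It is constant for imaginary $z$, since such a shift only changes
$\bar E$. Letting $z\to+\infty$ we obtain
\begin{equation}\label{triv}
 \lim\langle O\rangle=O|_{g\equiv1/2}\,.
\end{equation}
The averages of interest contain one complex conjugate factor. For $p'>0$ define
\[
 \ell[O]=\lim\left\langle O\,\big(\,\overline{g(p')}+\tfrac12\big)\right\rangle .
\]
We have $1/(p-\ii x)=\int_0^\infty e^{-p\tau}e^{\ii\tau x}d\tau$, and the approximations
$h$ above converge to this function in $L^2$. Hence
\begin{equation}\label{init}
 \ell[1]=1\,,\qquad \ell[g(p)]=\frac12+\int_0^\infty e^{-(p+p')\tau}K(\tau)\,d\tau\,.
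\end{equation}
Apply (\ref{ibp}) to $O\,(\overline{g(p')}+\frac12)$. The derivation in (\ref{T}) sends
$\overline{g(p')}$ to $-\partial_{p'}[(g(q)+\overline{g(p')})/(q+p')]$, and by
(\ref{triv}) we may replace $g(q)$ by $\frac12$ in this term. This gives the loop equation
\begin{equation}\label{loop}
 \ell[T_qO]=-\frac{\partial}{\partial p'}\,\frac{\ell[O]}{q+p'}\,.
\end{equation}

The perturbation enters through Dyson's Brownian motion \cite{dys62}. The passage from
$H_0$ to $H_\phi$ is a step of the matrix Ornstein-Uhlenbeck process. On functions of the
levels, the average over $H_1$ therefore acts as $e^{-tA}$, where
\begin{equation}\label{A}
 A=\frac1P\sum_j\partial_jP\,\partial_j\ \ge0\,,\qquad
 t=-\frac{8N\rho^2}{\beta}\ln\cos\phi\ \to\ \frac{\rho^2\epsilon}{\beta}\,.
\end{equation}
By the chain rule, the action of $A$ on observables is fixed by
\begin{equation}\label{rules}
 Ag(p)=-\partial_p\left[T_p1+\eta(p)\right],\qquad
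 \sum_j\partial_jg(p)\,\partial_jg(q)=\partial_p\partial_q\Gamma(p,q)\,.
\end{equation}
Let $L$ be the operator on observables obtained by dropping $\eta$. Then
$A^kg(p)-L^kg(p)$ is an observable whose coefficients tend to zero. Our task is to
calculate $\ell[L^kg(p)]$ for all $k$.

We claim that equations (\ref{init}) and (\ref{loop}) determine these numbers. Put
$n=2/\beta$, and consider the formal power series in $a_1,\dots,a_n$
\begin{equation}
 \Phi=\exp\Big(-\frac\beta2\sum_{i=1}^n\int_p^{p+a_i}g(q)\,dq\Big)\,.
\end{equation}
Let $\mathcal V$ be the linear span of its coefficients and their derivatives with respect
to $p$. It contains $1$ and $g(p)$. For $i\ge1$ write $p_i=p+a_i$,
$d_i=\partial/\partial a_i$, $c_i=-\beta/2$, and put $p_0=p$,
$d_0=\partial_p-\sum_{i\ge1}d_i$, $c_0=1$. Then $d_i\Phi=c_ig(p_i)\Phi$ for all $i$. The
derivation in (\ref{T}) sends $\ln\Phi$ to $\sum_ic_i\Gamma(p_i,q)$, and the squared
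gradient of $\ln\Phi$ is $\sum_{i,k}c_ic_k\Gamma(p_i,p_k)$. Since $\Gamma(p,p)=-g'(p)$ and
$\beta/2-1+c_i=\beta/2c_i$, the terms $g(p_i)^2$ and $g'(p_i)$ combine into $d_i^2\Phi$:
\begin{align}
 L\Phi&=-\Big[\sum_i\frac{\beta}{2c_i}d_i^2
 +2\sum_{i<k}\frac{c_kd_i-c_id_k}{p_i-p_k}\Big]\Phi\,,\label{LPhi}\\
 T_{p_1}\Phi&=\Big[nd_1^2-\frac\beta8+\sum_{k\ne1}\frac{c_kd_1/c_1-d_k}{p_1-p_k}\Big]\Phi
 =\Big[\frac{\Lambda-\partial_p}{a_1}-\frac\beta8\Big]\Phi\,.\label{TPhi}
\end{align}
Here the derivatives act before the divisions, and
\[
 \Lambda_{\rm GUE}=a_1d_1^2\,,\qquad
 \Lambda_{\rm GOE}=2a_1d_1^2+\frac{a_2}{a_1-a_2}(d_1-d_2)\,.
\]
Each division in (\ref{LPhi}) is exact, and the coefficients of the quotient are linear
combinations of those of the numerator. As $L$ commutes with $\partial_p$, it maps
$\mathcal V$ into itself. Thus $L^kg(p)\in\mathcal V$.

Now let $M$ be a second linear functional which depends smoothly on $p'$, commutes with
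derivatives with respect to the points of an observable, and obeys (\ref{init}) and
(\ref{loop}). The series $(\ell-M)[\Phi]$ is symmetric in the $a_i$ and has no terms of
degree zero or one. Suppose it does not vanish, and let $D$ be its lowest homogeneous
part. Insert $O=\Phi$ and $q=p_1$ in (\ref{loop}), and multiply by $a_1$. By (\ref{TPhi})
only $\Lambda$ lowers the degree, so $\Lambda D=0$. For the GUE this is impossible. For the
GOE pick the monomial $a_1^ja_2^k$ of $D$ with the smallest $k$. Then $j\ge k$ and
$j+k\ge2$. The coefficient of $a_1^{j-1}a_2^k$ in $\Lambda D$ is that of the chosen
monomial times $2j(j-1)-k\ne0$, again a contradiction. So $\ell=M$ on $\mathcal V$, as
claimed.

To construct such an $M$ we place $n$ charges $\gamma_j=1$ at $r_1,\dots,r_n$ and one
charge $\gamma_0=-n$ at $r_0$. Observables are evaluated on this neutral gas by
\begin{equation}\label{gas}
 g(p)=\frac12+\sum_{j=0}^n\frac{\gamma_j}{p+r_j}
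 =\frac12+\int_0^\infty e^{-p\tau}G_\tau\,d\tau\,,\qquad
 G_\tau=\sum_{j=0}^n\gamma_je^{-\tau r_j}\,,
\end{equation}
and the part of $P$ is played by
\[
 w=\prod_{j<k}(r_k-r_j)^{\beta\gamma_j\gamma_k}\,\prod_je^{-\beta\gamma_jr_j/2}\,.
\]
Both kinds of charge satisfy $1-\beta\gamma^2/2=(1-\beta/2)\gamma$. For this reason the
symmetrization that led to (\ref{ibp}) now gives, without remainder,
\begin{equation}\label{same}
 T_qO=-\frac1w\sum_j\partial_j\frac{wO}{q+r_j}\,,\qquad
 LO=\frac1w\sum_j\frac1{\gamma_j}\partial_j(w\,\partial_jO)\,.
\end{equation}
The second identity follows from the first by comparison with (\ref{rules}). If we fix
$r_1=p'$ and integrate $wT_qO$ over the other charges, only the term $j=1$ should survive,
and this term is the right side of (\ref{loop}).

For the GUE this works at once. With $\sigma=r_0-r_1$ we put
\begin{equation}
 M[O]=\int\frac{d\sigma}{2\pi\ii}\,\frac{e^\sigma}{\sigma^2}\,O\,,
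\end{equation}
integrated upward along $\RE\sigma=1$. Then (\ref{loop}) holds and $M[1]=1$. On
$e^{-\tau r_1}\Psi(\sigma)$ the operator $L$ acts as
$\tau(1+\tau+2\partial_\sigma-2/\sigma)$. It has the eigenfunctions
$\psi=\sigma e^{-y\sigma}$, and $G_\tau=e^{-\tau r_1}\int_0^\tau\psi\,dy$. The contour
integral of $\psi$ is $1$ for $y<1$ and $0$ for $y>1$. Its symmetric partial integrals are
bounded uniformly in $y\ge0$, so it may be taken inside the integrals over $y$ and $\tau$.
We obtain
\begin{equation}\label{mom}
 M\left[L^k\big(g(p)-\tfrac12\big)\right]
 =\int_0^\infty d\tau\,e^{-(p+p')\tau}\int\Big(\frac{\beta\omega}2\Big)^kd\kappa_\tau\,,
\end{equation}
where
\begin{equation}\label{kgue}
 \omega=\tau(1+\tau-2y)\,,\qquad d\kappa_\tau=dy\quad\text{on}\quad0<y<\min(\tau,1)\,.
\end{equation}
The case $k=0$ is (\ref{init}). Hence (\ref{mom}) holds for $\ell$ as well.

For the GOE there is one more integration. With
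\[
 \delta=\frac{r_2-r_1}2>0\,,\qquad\sigma=r_0-\frac{r_1+r_2}2\,,\qquad\text{we have}\qquad
 w=\frac{2\delta\,e^\sigma}{(\sigma^2-\delta^2)^2}\,.
\]
Let $J(r_2)=-\int wO\,dr_0/4\pi\ii$, taken upward along a vertical line to the right of
$r_2$, and let $J_-(r_2)$ be the same integral along a line between $r_1$ and $r_2$. By
(\ref{gas}) every observable satisfies
\begin{equation}\label{quasi}
 (2\partial_2+\partial_0)O=0\quad\text{at}\quad r_0=r_2\,.
\end{equation}
The residue at $r_0=r_2$ is therefore a total derivative, namely
\[
 J_--J=b'(r_2)\,,\qquad b(r_2)=\frac{e^\delta}{2\delta}\,O|_{r_0=r_2}\,.
\]
It follows that
\begin{equation}\label{Mgoe}
 M[O]=b(R)+\int_{r_1}^RJ\,dr_2+\int_R^\infty J_-\,dr_2
\end{equation}
does not depend on $R>r_1$.

To verify (\ref{loop}), note that $J$ vanishes at $r_2=r_1$. So (\ref{same}) gives
\[
 \int_{r_1}^RJ[T_qO]\,dr_2=-\frac{\partial}{\partial r_1}\Big(\frac1{q+r_1}\int_{r_1}^RJ[O]\,dr_2\Big)
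 -\frac{J[O](R)}{q+R}\,.
\]
For an observable, $b$ is $e^{r_2/2}$ times a rational function of $r_2$. Closing the
contour to the left shows that $J_-$ is $e^{-r_2/2}$ times a rational function. As
$R\to\infty$, each side of the last equation is thus a constant, plus $e^{R/2}$ times a
rational function, plus $o(1)$. Equality of the constants is (\ref{loop}).

Definition (\ref{Mgoe}) extends to analytic functions $O$ which obey (\ref{quasi}) and are
bounded by $C(1+|r_0|+r_2)^2$ for $\RE r_0>0$. For fixed $R$ both lines may be kept fixed,
and all integrals converge absolutely. We apply it to functions
$O=e^{-\tau(r_1+\delta)}\Psi(\delta,\sigma)$ and write $M[O]=e^{-\tau p'}m[\Psi]$. The only
contour integrals needed are
\begin{equation}\label{S}
 \int\frac{d\sigma}{2\pi\ii}\,e^{\lambda\sigma}
 \left\{\frac1{\sigma^2-\delta^2},\ \frac{2\delta}{(\sigma^2-\delta^2)^2},\
 \frac{2\sigma}{(\sigma^2-\delta^2)^2}\right\}
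 =\left\{S_\lambda,\ S_\lambda',\ \lambda S_\lambda\right\},
\end{equation}
where the prime now denotes $\partial_\delta$. In $J$ we have
$S_\lambda=\sinh(\lambda\delta)/\delta$ for $\lambda>0$ and $S_\lambda=0$ otherwise. In
$J_-$ we have $S_\lambda=-e^{-\lambda\delta}/2\delta$ for $\lambda>0$.

Letting $R\to\infty$ gives $M[1]=\lim(e^\delta/2\delta-S_1+1)=1$. The mode $G_\tau$
corresponds to $\Psi_\tau=2\cosh\tau\delta-2e^{-\tau\sigma}$. Apart from the factor
$e^{-\tau p'}$ it has
\[
 b=(1-e^{-2\tau\delta})\frac{e^\delta}{2\delta}\,,\qquad
 J\,dr_2=\left[2e^{-\tau\delta}S_{1-\tau}'-(1+e^{-2\tau\delta})S_1'\right]d\delta\,.
\]
We integrate by parts. As $R\to\infty$ the upper boundary term cancels $b$, and we are left
with
\begin{equation}
 m[\Psi_\tau]=2\min(\tau,1)-\tau\int_0^\infty
 \left(e^{-\max(1,2\tau-1)\delta}-e^{-(2\tau+1)\delta}\right)\frac{d\delta}\delta
 =K_{\rm GOE}(\tau)\,.
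\end{equation}
So (\ref{init}) holds, and $M=\ell$ on $\mathcal V$ for the GOE too.

It remains to solve the three-charge problem. By (\ref{same}), $L$ acts on $\Psi$ as
\begin{equation}\label{L3}
 2L=\tau^2+\tau+2\tau\partial_\sigma+\partial_\delta^2+\frac1\delta\partial_\delta
 -\frac{4}{\sigma^2-\delta^2}(\tau\sigma-\delta\partial_\delta)\,.
\end{equation}
Let $I=I_0(v\delta)$ be the modified Bessel function, so that $I''+I'/\delta=v^2I$, and put
\begin{equation}\label{omega}
 u=\tau-y\,,\qquad\Delta=\tau^2-v^2\,,\qquad\omega=\tau(1+\tau-2y)+v^2\,.
\end{equation}
The operator $2L-\omega$ maps $e^{-y\sigma}(\sigma^2-\delta^2)I$ to
$-4e^{-y\sigma}I\,(\sigma^2+\delta^2)/(\sigma^2-\delta^2)$. It maps
$e^{-y\sigma}(\tau\sigma I+\delta I')$ to $\Delta/2$ times the same function. Hence
\begin{equation}\label{psi}
 \psi=e^{-y\sigma}\left[\Delta(\sigma^2-\delta^2)I-2\tau\sigma I-2\delta I'\right]
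 \qquad\text{satisfies}\qquad L\psi=\frac\omega2\,\psi\,.
\end{equation}
In particular the last term of (\ref{L3}) produces no pole, that is,
\begin{equation}\label{nopole}
 (\tau\sigma-\delta\partial_\delta)\psi=0\quad\text{at}\quad\sigma=\pm\delta\,.
\end{equation}
At $\sigma=\delta$ this is condition (\ref{quasi}).

The expansion of the mode in these eigenfunctions reads
\begin{equation}\label{exp}
 \Psi_\tau=-2\tau\int\psi\,d\mu\,,\qquad d\mu=\frac{vy\,dv\,dy}{\zeta\Delta^2}\,,\qquad
 \zeta=\sqrt{u^2-v^2}\,,
\end{equation}
where the integral is over the triangle $0<y<\tau$, $0<v<u$. To prove it, note first that
$\Delta=\zeta^2+y(\tau+u)$ and that
$\int_0^udv/(\zeta\Delta)=\pi/(2\tau\sqrt{\tau^2-u^2})$ is of order $y^{-1/2}$. So $\mu$ is
finite. For any smooth $Y(y,v)$ and $Z=yY$, direct differentiation gives
\begin{equation}\label{div}
 \partial_y\Big[\frac{vZ_y+uZ_v}{\zeta\Delta}-\frac{2v\zeta Y}{\Delta^2}\Big]
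 -\partial_v\Big[\frac{uZ_y+vZ_v}{\zeta\Delta}\Big]
 =\frac{vy}{\zeta\Delta^2}
 \Big[\Delta\Big(Y_{yy}-Y_{vv}-\frac{Y_v}v\Big)+2\tau Y_y-2vY_v\Big].
\end{equation}
Choose $Y=(e^{-y\sigma}-1)I_0(v\delta)$. The last bracket is then $\psi-\psi|_{\sigma=0}$.
Now integrate over the triangle. The flux through the side $v=u$ vanishes, since it
contains only the factors $(u-v)/\zeta$ and $\zeta$. The flux through a line of small
constant $y$ is of order $y^{1/2}$, since $Y$, $Z_y$ and $Z_v$ are of order $y$. The side
$v=0$ contributes $Z(\tau,0)/\tau^2=(e^{-\tau\sigma}-1)/\tau$. Hence
$\tau\int\psi\,d\mu=e^{-\tau\sigma}+Q(\delta)$ for some function $Q$. The two conditions
(\ref{nopole}) read $e^{\mp\tau\delta}+Q\mp Q'/\tau=0$. Their sum gives
$Q=-\cosh\tau\delta$, which proves (\ref{exp}). The term linear in $\sigma$ shows that
$2\tau\mu$ has total mass one.

Next we evaluate $m[\psi]$. For $y\ge1$ we have $J=0$ and $b(\infty)=0$, so $m[\psi]=0$.
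For $\lambda=1-y>0$ we let $R\to r_1$ in (\ref{Mgoe}). The term $b$ then contributes
$-\tau$, and (\ref{S}) gives
\[
 m[\psi]=-\tau+\int_0^\infty e^{-(\tau+\lambda)\delta}
 \Big[(\Delta-\tau\lambda)I+\lambda I'+\frac{I'}\delta\Big]d\delta\,.
\]
Here $\tau+\lambda=u+1$. With $W=\sqrt{(u+1)^2-v^2}$, the Laplace transforms of $I$, $I'$
and $I'/\delta$ are $1/W$, $(u+1)/W-1$ and $u+1-W$. Therefore
\begin{equation}
 m[\psi]=\frac{\Delta+\lambda^2-W^2}{W}=-\frac{2\tau(1-y)}W\,.
\end{equation}
Since $I\le e^{u\delta}$ and $I'\le vI$, the modulus of $e^{-\tau(r_1+\delta)}\psi$ is at
most $C(1+\tau)^2(1+|r_0|+r_2)^2$ for $\RE r_0>0$, and its derivatives obey similar
polynomial bounds. We may thus apply $L^k$ and $M$ under the integrals in (\ref{gas}) and
(\ref{exp}). This proves (\ref{mom}) for the GOE, with $\omega$ from (\ref{omega}) and
\begin{equation}\label{kgoe}
 d\kappa_\tau=\frac{4\tau^2(1-y)}W\,d\mu\quad\text{on}\quad0<y<\min(\tau,1)\,,\ \ 0<v<u\,.
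\end{equation}

We now return to the fidelity. For both ensembles $\kappa_\tau$ is a positive measure of
mass $K(\tau)\le2$, and $0\le\omega\le\tau+2\tau^2$ on its support. Define
\begin{equation}\label{f}
 f_\epsilon(\tau)=\frac{\beta}{2\tau^2}\int\omega\,e^{-\epsilon\omega/2}\,d\kappa_\tau\,.
\end{equation}
Rescaling $y$ and $v$ by $\tau$ shows that this function is continuous for $\tau>0$.

Let $F$ be the real part of a complex linear combination of the $g(p)$, $p>0$. Its gradient
with respect to the matrix $X_0$ is $h(X_0)$, and every real function $h$ in the span of
the $(p\pm\ii x)^{-2}$ arises in this way. For $k\ge1$ we have $\langle A^kg(p)\rangle=0$,
and hence $\langle g(p')A^kg(p)\rangle\to0$ by (\ref{triv}). The mixed terms are given by
(\ref{mom}), so
\begin{equation}\label{FAF}
 \lim\langle FA^kF\rangle=\int_{-\infty}^\infty d\tau\,\frac{|\hat h(\tau)|^2}{\tau^2}
 \int\Big(\frac{\beta\omega}2\Big)^kd\kappa_{|\tau|}\,,\qquad k\ge1\,.
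\end{equation}
The averages on the left are the moments of a positive measure on $[0,\infty)$, the
spectral measure of $A$ in the state $A^{1/2}F$. The right side is at most $C^k(2k)!$,
because $\hat h$ decays exponentially. By Carleman's criterion \cite{sho43}, a measure on
$[0,\infty)$ whose moments obey such a bound is determined by them. The spectral measures
therefore converge weakly, and we may replace the power $A^k$ in (\ref{FAF}) by
$Ae^{-tA}$.

On the other hand, one integration by parts in the matrix $X_0$ gives
\[
 \langle FAe^{-tA}F\rangle=\left\langle\Tr\left[\nabla F\,\nabla e^{-tA}F\right]\right\rangle
 =\cos\phi\,\left\langle\Tr\left[h(X_\phi)h(X_0)\right]\right\rangle .
\]
This is the relation of Kohler et al.\ \cite{koh08}, in a form exact at finite $N$. As
$X_0$ and $X_\phi$ are exchangeable, polarization and (\ref{A}) yield
\begin{equation}\label{bil}
 \lim\left\langle\Tr\left[h_1(X_\phi)\,\overline{h_2}(X_0)\right]\right\rangle
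 =\int_{-\infty}^\infty\hat h_1(\tau)\,\overline{\hat h_2(\tau)}\,
 f_{\rho^2\epsilon}(|\tau|)\,d\tau
\end{equation}
for all $h_1,h_2$ in the span of the $(p\pm\ii x)^{-2}$.

For $\epsilon=0$ the left side is $\int h_1\overline{h_2}\,dx/2\pi$. Uniqueness of Laplace
transforms then gives the normalization $f_0\equiv1$ without any calculation. It follows
that $e^{-\epsilon(\tau+2\tau^2)/2}\le f_\epsilon(\tau)\le1$, so $f_\epsilon$ extends
continuously by $f_\epsilon(0)=1$. For continuous $h_1,h_2$ of order $x^{-2}$, the Schwarz
inequality and (\ref{tail}) bound the average in (\ref{bil}) by
$\|h_1\|_2\|h_2\|_2/2\pi+o(1)$. Since our span is dense in $L^2$, equation (\ref{bil})
holds for all continuous functions of compact support.

Finally take $h_1=e^{\ii\tau x/\rho}\theta(x/x_*)$ and
$h_2=e^{\ii\tau x/\rho}\chi(x/2\pi\rho)$, where $\theta$ is a smooth cutoff with
$0\le\theta\le1$ and $\theta(0)=1$. As $x_*\to\infty$, the right side of (\ref{bil}) tends
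to $\rho f_{\rho^2\epsilon}(\tau/\rho)$. The trace is a sum over pairs of levels, weighted
with squared overlaps of eigenvectors. The error due to the cutoff is therefore at most its
value at $\tau=0$, which tends to $\rho-\rho f_{\rho^2\epsilon}(0)=0$. This completes the
proof of (\ref{main}).

Inserting (\ref{kgue}) into (\ref{f}) we have for the GUE, with $s(x)=\sinh(x)/x$,
\begin{align}
 f_\epsilon(\tau)&=\frac1\tau\int_0^{\min(\tau,1)}(1+\tau-2y)\,
 e^{-\frac\epsilon2\tau(1+\tau-2y)}\,dy\nonumber\\
 &=\begin{cases}
 e^{-\epsilon\tau/2}\left[s(\epsilon\tau^2/2)-\tau s'(\epsilon\tau^2/2)\right],&\tau\le1\,,\\[1ex]
 e^{-\epsilon\tau^2/2}\left[s(\epsilon\tau/2)-\tau^{-1}s'(\epsilon\tau/2)\right],&\tau>1\,.
 \end{cases}\label{fgue}
\end{align}
Inserting (\ref{kgoe}), with $y=\tau-u$ and $\omega=(2u+1)\tau-\tau^2+v^2$, we have for the
GOE
\begin{equation}\label{fgoe}
 f_\epsilon(\tau)=2\int_{\max(0,\tau-1)}^\tau du\int_0^u
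 \frac{v\,dv}{\sqrt{[u^2-v^2][(u+1)^2-v^2]}}\,
 \frac{(\tau-u)(1-\tau+u)}{(\tau^2-v^2)^2}\;\omega\,e^{-\epsilon\omega/2}\,.
\end{equation}
These are the two formulas of St\"ockmann and Sch\"afer, including their prefactors.

How much does the choice of the initial states matter? Since the sequence $\bar E$ was
arbitrary, the convergence in (\ref{main}) is uniform for $\xi_N$ in compact subsets of
$(-1,1)$, and we may integrate over $\bar E$. The average over any central window whose
width tends to infinity and is $o(N)$ thus converges to $f_\epsilon(\tau)$. For the whole
band, whose edges hold a negligible fraction of the levels, we get
\begin{equation}
 \lim\frac1N\left\langle\Tr\left[e^{2\pi\ii H_\phi\tau}e^{-2\pi\ii H_0\tau}\right]\right\rangle
 =\frac2\pi\int_{-1}^1\rho\,f_{\rho^2\epsilon}(\tau/\rho)\,d\xi\,.
\end{equation}
This is the energy average which appears in Refs.~\cite{sto05,sto04} before the band centre
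is singled out. It does not reduce to $f_\epsilon(\tau)$ for large $N$, since its initial
slope is smaller by the factor $8/3\pi$. The restriction to the band centre, stated in
Ref.~\cite{sto04}, is therefore a necessary part of the result.

The neutral gas also shows where the Heisenberg time comes from. The negative charge
carries the factor $e^{(1-y)\sigma}$, and its contour integral vanishes once $y$ exceeds
one. The slowest decay rate in (\ref{f}) belongs to $y=\min(\tau,1)$, with $v=0$ for the
GOE, and is $\omega=\tau|1-\tau|$ for both ensembles. It vanishes at $\tau=1$. At every
other positive time the amplitude falls exponentially with the perturbation strength,
whereas at the Heisenberg time it does not. This is the fidelity recovery.

\end{document}
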